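# Shifts and Derivatives Are the Only Closed-Form Filters for Sinusoidal Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An Implicit Neural Representation (INR) stores a signal in the weights of a network. Shifting or differentiating the signal yields another finite network, and the INSP-Net of Xu et al. uses derivatives in this way to process INRs without decoding them. Other filters, even a simple blur, are only approximated. We study the question: *which operations can be applied to an INR exactly?* For deep sinusoidal networks (SIRENs) in dimension at least two, we prove that a convolution filter has closed-form outputs **if and only if it is a finite combination of shifted derivatives**. No regularity of the kernel is assumed. In particular, for almost every choice of weights, the Gaussian, box or disc blur of a SIREN is not a finite network of any size on any open set. This holds for all standard activations, and for arbitrary piecewise smooth activations in dimension at least three. We also treat nonlinear operations in every dimension: if a finite network computes a smooth functional of the signal from the weights, then the gradient of that functional is supported on finitely many points. Both results come from a new algebraic independence theorem for the moments of an arbitrary distribution against a fixed small network.

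## 1 Introduction

INRs describe images, shapes and videos as continuous functions computed by small networks [2]. To filter such a signal, one usually samples it on a grid, which gives up both continuity and compactness. Xu et al. [1] proposed an alternative. Every derivative of an INR is again a finite computational graph, so combinations of derivatives process the INR in closed form. They proved that such combinations approximate convolutions of band-limited signals. They noted that this guarantee needs an infinite sequence of approximations, and left open the construction of more expressive operators and better parameterizations of convolution.

Later methods fit antiderivative networks [4], train filter-conditioned fields [5, 6], or edit the weights with a second network [8, 9]. When applied to a given deep SIREN, all of them are approximate. One might still hope for an exact method. The filtered network could be much larger than the original, use other activations, and have weights that depend on the original weights in a complicated way.

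In this paper we ask: *which operations can be applied to an INR exactly?* We show that the operators of [1] become complete once finitely many shifts are allowed. No other convolution has a closed form, even with all the freedom just described.

Our argument compares two dimensions. The derivatives of order at most $K$ of a finite network lie in an algebraic set of bounded dimension, or of dimension $O(K)$ if the activations are arbitrary. The derivatives of filtered SIRENs depend on only finitely many weights, but we show that they lie in no such set. The reason is that a few sine neurons can form a comb whose teeth examine many parts of the kernel independently. The main difficulty is to make this work for rough kernels, such as distributions carried by fractal sets.

The paper makes the following contributions:

- We classify the convolution filters that map deep SIRENs on $\mathbb R^m$, $m\ge2$, to finite networks (Theorem 1). For the other filters with analytic spectrum, failure occurs at almost every weight vector.
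- We prove that a kernel with infinite support creates unboundedly many algebraically independent derivatives (Theorem 2).
- We extend the obstruction to nonlinear functionals computed from the weights (Theorem 3). Among polynomial functionals with compact kernels, those with a closed form are exactly the INSP-Nets with finitely many shifts (Corollary 4).

## 2 Preliminaries: SIRENs, Filters and Closed Forms

A SIREN [2] with $L$ hidden layers is a function $\Phi_\theta:\mathbb R^m\to\mathbb R$ of the form

$$\Phi_\theta(x)=W_{L+1}\sin\big(W_L\cdots\sin(W_1x+b_1)\cdots+b_L\big),$$

where $\theta$ collects the real weights and biases. We call an architecture **deep** if $L\ge2$ and the first hidden layer has at least six neurons. The other widths are arbitrary.

We write $\nabla^{\le K}u(x)\in\mathbb C^M$ for the vector of all partial derivatives of order at most $K$, where $M=\binom{K+m}{m}$. We write $C_b^\infty$ for the smooth complex functions whose derivatives of every order, including zero, are bounded.

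**Definition 1 (Filter).** A filter is a finite sum $g=\sum_\alpha\partial^\alpha\mu_\alpha$ of derivatives of finite real Borel measures. It acts on $C_b^\infty$ by

$$(g\star f)(x)=\sum_\alpha\int\partial^\alpha f(x-y)\,d\mu_\alpha(y).$$

Its spectrum is $H(\omega)=(g\star e^{i\omega\cdot x})(0)$. We call $g$ *smooth* if it is a $C^\infty$ function that is integrable together with all its derivatives.

Filters include all integrable kernels and all compactly supported distributions. The spectrum is continuous and polynomially bounded. It is real-analytic if the measures $\mu_\alpha$ have compact support or exponentially decaying tails.

Next we specify what counts as a closed form.

**Definition 2 (Network).** A network of size $s$ is a list of real functions $v_1,\dots,v_s$ on a Euclidean space. Each is a coordinate, a constant, the sum or product of two earlier functions, or $\sigma\circ v_j$ for an earlier $v_j$. The activation $\sigma:\mathbb R\to\mathbb R$ may differ from node to node, and need only be $C^\infty$ on a dense open set. We identify the network with its output $v_s$.

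The network is *standard* if each activation satisfies, locally on a dense open set, an equation

$$\sigma^{(p)}(t)=\frac{A\big(t,\sigma(t),\dots,\sigma^{(p-1)}(t)\big)}{B\big(t,\sigma(t),\dots,\sigma^{(p-1)}(t)\big)}. \tag{1}$$

Here $1\le p\le s$, the real polynomials $A,B$ have degree at most $s$, and the denominator does not vanish.

Since a list can be padded, the bounds on order and degree only affect how size is counted. Standard networks can use sine, ReLU, tanh, softplus, GELU, exponentials, logarithms, division, square roots and rounding. They therefore cover skip connections, normalization, attention and interpolated feature grids. General networks also allow arbitrary smooth learned activations.

## 3 Closed-Form Processing via Shifts and Derivatives

### 3.1 Computational Paradigm

INSP-Net [1] applies a fusion function $\Pi$ to the derivatives of $\Phi$ at the query point. We allow finitely many offsets $t_1,\dots,t_N$ and call the result a **multi-tap INSP-Net**:

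$$\mathcal A\Phi(x)=\Pi\big(\nabla^{\le K}\Phi(x-t_1),\dots,\nabla^{\le K}\Phi(x-t_N)\big). \tag{2}$$

If $\Pi$ is a standard network, then so is $\mathcal A\Phi_\theta$, with size independent of $\theta$. If $\Pi$ is linear, then $\mathcal A$ is convolution with

$$g=\sum_{j=1}^N p_j(\nabla)\,\delta_{t_j} \tag{3}$$

for real polynomials $p_j$. By the structure theorem for distributions supported at a point [18], these are exactly the filters with finite support.

### 3.2 Theoretical Analysis

**Completeness.** Our main result says that Eq. 3 lists every filter with a closed form.

**Theorem 1.** *Fix a deep architecture on $\mathbb R^m$, $m\ge2$, and let $g$ be a filter. The following are equivalent:*

1. *$g$ has the form of Eq. 3.*
2. *There is an $s$ such that, for every $\theta$, the signal $g\star\Phi_\theta$ agrees on some nonempty open set with a standard network of size $s$.*

*If the spectrum of $g$ is real-analytic, they are also equivalent to:*

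3. *For every $\theta$ in some set that is not Lebesgue null, $g\star\Phi_\theta$ agrees on some nonempty open set with a standard network of some finite size.*

*The word "standard" can be deleted if $m\ge3$, or if $m=2$ and $g$ is smooth. For smooth $g$, the version with standard networks also holds when $m=1$.*

The proof is in Appendix C. The weights, wiring and activations of the output network may depend on $\theta$ in any way, even a non-computable one.

For example, draw the weights of a deep image SIREN from any distribution with a density. Almost surely its Gaussian blur is not a network, even on a tiny patch, and its box, disc and linear motion blurs are not standard networks. Nor is any local antiderivative with respect to $x_1$ a standard network, since a finite difference with small rational step would turn it into a motion blur.

The proof also excludes limits. In statements 2 and 3, we may replace agreement with a network by convergence of networks of bounded size, with all derivatives, on an open set. The weights of these networks may diverge.

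**Sharpness.** Three of the hypotheses cannot be dropped:

- Two hidden layers are needed, because every filter maps a finite sum of sinusoids to another one.
- For general kernels $m\ge2$ is needed. The box blur of a one-dimensional SIREN solves an algebraic differential equation, so it is itself a standard activation.
- Some smoothness of the activations is needed. With merely continuous activations, Kolmogorov's theorem [12] represents every continuous function on a cube.

**Algebraic Independence.** Let $V_K(g)\subseteq\mathbb C^M$ be the Zariski closure of

$$\{\nabla^{\le K}(g\star\Phi_\theta)(0):\theta\text{ real}\},$$

that is, the smallest complex algebraic set containing these vectors. Its dimension is the largest number of derivatives that are algebraically independent as functions of $\theta$. For the filters in Eq. 3, this dimension is bounded in $K$. The next theorem shows how it grows for the others.

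**Theorem 2.** *Fix a deep architecture on $\mathbb R^m$, and let $g$ be a filter with infinite support.*

1. *If $r\in\{1,2\}$ and $r\le m-1$, then $\dim V_{r(k-1)}(g)\ge k^r$ for every $k\ge1$.*
2. *If $m\le2$ and $g$ is smooth, then $V_K(g)=\mathbb C^M$ for every $K$.*

We prove Theorem 2 in Appendices A and B. For part 1, we let the SIREN vary slowly in $r$ directions, which turns derivatives in those directions into moments of a one-dimensional slice of $g$. One neuron then forms a comb that meets the support of the slice in a controlled number of teeth. A second neuron gives the teeth distinguishable phases. Any polynomial relation among the moments splits into separate relations for tuples of teeth, and one of these has a dominant term that cannot cancel.

### 3.3 Nonlinear Operations on the Weights

We now consider nonlinear tasks, such as restoration and classification, performed by a network that reads the weights.

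Fix $L\ge2$. The SIRENs with $L$ hidden layers and arbitrary widths form a vector space $\mathcal S_L$. We call a functional $F:\mathcal S_L\to\mathbb R$ **smooth** if two conditions hold. First, $\theta\mapsto F(\Phi_\theta)$ is $C^\infty$ for every choice of widths. Second, for every $\Phi\in\mathcal S_L$ there is a distribution $F'(\Phi)$, of the kind in Definition 1, with

$$\tfrac{d}{d\varepsilon}F(\Phi+\varepsilon f)\big|_{\varepsilon=0}=\langle F'(\Phi),f\rangle\qquad(f\in\mathcal S_L).$$

We say that $F$ is **computable from the weights** if, for every choice of widths, the function $\theta\mapsto F(\Phi_\theta)$ is a network. When this function is real-analytic, we only require it to agree with a network on some nonempty open set of weights. The network need not be standard, and its size may depend on the widths. To study an operator $\mathcal A$, take $F(\Phi)=\mathcal A\Phi(0)$.

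**Theorem 3.** *Let $m\ge1$. If a smooth functional $F$ is computable from the weights, then $F'(\Phi)$ has finite support for every $\Phi\in\mathcal S_L$.*

Thus, to first order, such a functional sees only finitely many derivatives at finitely many points. The points may depend on the signal, as in the warping functional $F(\Phi)=\Phi(\nabla\Phi(0))$. For polynomial functionals they cannot, and we recover Eq. 2.

**Corollary 4.** *Let $m\ge1$.*

1. *Let $F(\Phi)=\sum_{q=1}^{\bar q}\langle g_q,\Phi^{\otimes q}\rangle$ with compactly supported real distributions $g_q$ on $(\mathbb R^m)^q$. Then $F$ is computable from the weights if and only if it is a polynomial in finitely many derivatives of $\Phi$ at finitely many fixed points.*
2. *Let $\Omega$ be a bounded domain. A smooth functional that is computable from the weights and Lipschitz for the $L^2(\Omega)$ norm is constant.*

Both results are proved in Appendix D. In particular, the mean and the energy of an image are not computable from the weights.

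## 4 Related Work

### 4.1 Signal Processing on Neural Fields

The closest work is [1], and our theorems are a converse to its construction. AutoInt [3] learns antiderivatives. Nsampi et al. [4] combine learned repeated antiderivatives with finitely many taps to apply piecewise polynomial kernels. Other methods build the filter into training [5, 6]. Explicit integrals are available for networks with one hidden layer [7]. The lack of a closed form for general neural field convolutions is a common working assumption (see [4, Sec. 3]). We know of no earlier proof that covers arbitrary output architectures, and of no classification of the exceptions.

### 4.2 Weight-Space Learning

Weight-space networks [8] process INRs through their parameters. Dayan, Eitan and Maron [9] prove that they approximate all continuous functionals of the signal on compact sets of weights. They also show that universality for operators fails with a fixed architecture and is restored by allowing larger ones. Sarangi et al. [10] prove identifiability and universality results for finitely many probes. These works do not determine which operations a finite network performs exactly. Theorem 1 shows that no finite enlargement makes a blur exact, and Theorem 3 shows that exact computation forces a form of finite probing.

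### 4.3 Differential Algebra and Superpositions

Counting derivatives to rule out superpositions goes back to Hilbert and Ostrowski [11], and Lemma C.1 is a version of that argument. Liouville's theory shows that particular integrals are not elementary, but it does not address arbitrary kernels or activations. Katriel [15] proved that solutions of generic polynomial systems do not depend differentially algebraically on their initial values. Yarotsky [14] uses polynomial constraints to study the expressiveness of networks of fixed size.

The combination of a comb with Kronecker's theorem, which we use for smooth kernels, comes from Boshernitzan's universal formula [13]. It does not apply to rough kernels, and Proposition A.4 is our replacement for it. Lemma A.3 is a variant of Cartan's minimum modulus estimate [17]. Lemma B.1 is close to Ronkin's results on functions that are exponential polynomials along lines [16]. We include proofs of both lemmas.

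## 5 Conclusion

**Contribution.** For deep SIRENs in dimension at least two, finite combinations of shifts and derivatives are the only convolutions with closed-form outputs. Smooth nonlinear functionals computed from the weights obey the same restriction at the level of their gradients. The need for an unbounded approximating sequence, noted in [1], is therefore shared by every method that returns a finite network.

**Limitations.** (Theory) The almost-everywhere statement assumes a real-analytic spectrum. For $m=2$ and non-smooth kernels, Theorem 1 covers only standard activations. Theorem 3 removes that restriction only when the output is computed from the weights by a network. (Practice) We give no rate at which size must grow with accuracy. The results do not limit approximation in the uniform norm, where networks of fixed size can be universal [13, 14]. We do not treat input INRs built from ReLU.

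## Appendix A: Algebraic Independence of Moments

This appendix proves the one-dimensional core of Theorem 2. We begin with three lemmas. The first finds a comb whose teeth are very thin compared with the number of teeth that meet a given set.

**Lemma A.1 (Comb).** *Let $E\subseteq\mathbb R$ be closed and infinite, let $n,D,\Lambda$ be positive integers, and let $\Delta:\mathbb N\to(0,\infty)$ be nonincreasing. After an affine change of variable, there are an integer $J\ge1$ and a number $\delta>0$ such that:*

1. *at least $n$ integers $j$ with $|j|\le J$ satisfy $\operatorname{dist}(j,E)\le\delta$;*
2. *the set $\mathcal J=\{j\in\mathbb Z:|j|\le DJ,\ \operatorname{dist}(j,E)\le\Lambda\delta\}$ satisfies $\delta\le\Delta(|\mathcal J|)$.*

*Proof.* Choose an integer $N_0\ge\max\{n,\,n/\Delta(2nD\Lambda)\}$ and choose $N_0$ points of $E$. Rescale so that their mutual distances exceed $1$, and take $J$ so that they lie in $[-J,J]$. Define the nondecreasing function

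$$h(\delta)=\max_{b\in\mathbb R}\#\{j\in\mathbb Z:|j|\le J,\ \operatorname{dist}(b+j,E)\le\delta\}.$$

Then $h\le2J+1$ and $h(1/2)\ge N_0$. Splitting an interval into $k$ equal parts gives $h(k\delta)\le k\,h(\delta)$ for every positive integer $k$.

Once $\delta$ is chosen, we translate so that $b=0$ attains the maximum. The integers in $[-DJ,DJ]$ are covered by $D$ blocks of $2J+1$ consecutive integers, so $|\mathcal J|\le D\Lambda h(\delta)$. It therefore suffices to find $\delta$ with $h(\delta)\ge n$ and $\delta\le\Delta(D\Lambda h(\delta))$.

If $h(\delta)\ge n$ for all $\delta>0$, take $\delta=\Delta(D\Lambda(2J+1))$. Otherwise let $\delta$ be the smallest of $1/2,1/4,\dots$ with $h(\delta)\ge n$. Then $h(\delta)\le2h(\delta/2)<2n$, and

$$N_0\le h(1/2)\le h(\delta)/(2\delta)<n/\delta.$$

Hence $\delta<n/N_0\le\Delta(2nD\Lambda)\le\Delta(D\Lambda h(\delta))$. ∎

**Lemma A.2 (Separation).** *Let $\mathcal J\subset\mathbb Z$ have $N$ elements, let $d\ge1$, and put $\beta=(2d)^{-N^{2d}}$. There is $\mu\in[0,2\pi]$ such that*

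$$\Big|\sum_{l=1}^d e^{i\mu j_l}-\sum_{l=1}^d e^{i\mu j'_l}\Big|\ge\beta$$

*whenever $j,j'\in\mathcal J^d$ are not permutations of each other.*

*Proof.* Multiply these differences over all such pairs, of which there are at most $N^{2d}$. The product is a nonzero trigonometric polynomial in $\mu$ with integer coefficients. By Parseval's identity it has modulus at least $1$ at some $\mu$. Each factor has modulus at most $2d$, so at this $\mu$ each has modulus at least $\beta$. ∎

**Lemma A.3 (A common good point).** *For each $d$ there is $C\ge1$ with the following property. Let $B\ge1$, and let $f_1,\dots,f_d$ be entire functions with*

$$\max_{|z|\le10}|f_l(z)|\le e^{B},\qquad\max_{|z|\le2}|f_l(z)|\ge e^{-B}.$$

*Then there is $z_0$ with $|z_0|\le1$ such that, for every $l$,*

$$|f_l(z_0)|\ge e^{-CB},\qquad|f_l(z)|\le2|f_l(z_0)|\quad\text{for }|z-z_0|\le1/(CB).$$

*Proof.* Fix $f=f_l$ and a point $z_*$ with $|z_*|\le2$ and $|f(z_*)|\ge e^{-B}$. Let $a$ range over the $\nu$ zeros of $f$ in $|a|\le4$, counted with multiplicity. Jensen's formula on the disc of radius $8$ about $z_*$ gives $\nu\le2B/\log(8/6)\le7B$.

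Write $f=\tilde f\prod_a(z-a)$. By the maximum principle, $|\tilde f|\le6^{-\nu}e^B$ on $|z|\le10$. Also $|\tilde f(z_*)|\ge6^{-\nu}e^{-B}$. So $B-\nu\log6-\log|\tilde f|$ is a nonnegative harmonic function on $|z|<4$, with value at most $2B$ at $z_*$. By Harnack's inequality, $\log|\tilde f|$ and its gradient are $O(B)$ on $|z|\le2$, with absolute constants.

The mean of $1/|z-a|$ over the unit disc is at most $2$. Hence some $z_0$ in that disc satisfies $\sum_a1/|z_0-a|\le14dB$, where the sum now includes the zeros of all $d$ functions. Since $\log t\ge-1/t$, we obtain $\log|f(z_0)|\ge-O(dB)$. Since $\log(1+t)\le t$, we also obtain

$$\log|f(z)|-\log|f(z_0)|\le O(dB)\,|z-z_0|\qquad(|z-z_0|\le1).$$

A large multiple of $d$ serves as $C$. ∎

We can now state the independence result.

**Proposition A.4.** *Let $E\subseteq\mathbb R$ be closed and infinite, and let $n,d\ge1$. There are real numbers $b,\lambda,\mu$ with the following property. For every tempered distribution $\gamma$ with support $E$ and every nonzero homogeneous polynomial $P$ of degree $d$ on $\mathbb C^n$, some function*

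$$\varphi(x)=\exp\big(-a(x-b)^2+pe^{i\lambda x}+qe^{-i\lambda x}+p'e^{i\mu x}+q'e^{-i\mu x}\big), \tag{4}$$

*with $a,p,q,p',q'\in\mathbb C$ and $\operatorname{Re}a>0$, satisfies*

$$P\big(\langle\gamma,\varphi\rangle,\langle\gamma,e^{i\mu x}\varphi\rangle,\dots,\langle\gamma,e^{i(n-1)\mu x}\varphi\rangle\big)\ne0. \tag{5}$$

*Proof.* **Step 0: Choice of parameters.** Let $C$ be as in Lemma A.3, and let $c$ be the absolute constant in Eq. 10 below. Fix an integer $\Lambda\ge10$ with

$$\Lambda>d(C^2+1)(c+1). \tag{6}$$

Put $D=3d$ and $C_2=2nC^2(c+1)$. For $N\ge1$ put

$$\beta=(2d)^{-N^{2d}},\qquad C_1=\big(n(3/\beta)^{n-1}\big)^d,\qquad\Delta(N)=\frac1\Lambda\min\Big\{\frac{\beta}{20d},\frac1{2C_1C_2}\Big\}.$$

The proposition is invariant under affine changes of variable, which only multiply the moments in Eq. 5 by nonzero constants. We may therefore apply Lemma A.1 to obtain $J,\delta,\mathcal J$. Set $N=|\mathcal J|$ and $\rho=\Lambda\delta$. Then

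$$10\delta\le\rho\le1/10,\qquad2\pi d\rho<\beta/3,\qquad C_1C_2\rho\le1/2.$$

Take $b=0$ and $\lambda=2\pi$, and take $\mu$ from Lemma A.2. These choices depend only on $E,n,d$. Write $\psi(x)=e^{i\mu x}$, which is $2\pi$-Lipschitz.

Suppose that, for some $\gamma$ and $P$, the left side of Eq. 5 vanishes for all $\varphi$.

**Step 1: Linearization.** Write $P(X)=\sum P_{i_1\dots i_d}X_{i_1}\cdots X_{i_d}$ with symmetric coefficients and indices $0\le i_l<n$. Put

$$Q(w)=\sum P_{i_1\dots i_d}w_1^{i_1}\cdots w_d^{i_d}.$$

This polynomial is nonzero, symmetric, and of degree less than $n$ in each variable. For $y\in\mathbb R^d$, let $\psi(y)=(\psi(y_1),\dots,\psi(y_d))$. Our assumption reads

$$\Big\langle\gamma^{\otimes d},\,Q(\psi(y))\prod_l\varphi(y_l)\Big\rangle=0.$$

Define

$$S(y)=\Big(\sum_ly_l^2,\ \sum_le^{2\pi iy_l},\ \sum_l\psi(y_l)\Big)\in\mathbb R\times\mathbb C\times\mathbb C=\mathbb R^5.$$

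For each $\omega\in\mathbb R^5$, some $\varphi$ in Eq. 4 has $\prod_l\varphi(y_l)=e^{-S_1(y)}e^{i\omega\cdot S(y)}$. Every $\Theta\in C_c^\infty(\mathbb R^5)$ can be written as $\Theta(s)=e^{-s_1}\int e^{i\omega\cdot s}w(\omega)\,d\omega$ with a Schwartz function $w$. Since $\gamma^{\otimes d}$ is tempered, we may integrate under the pairing and obtain

$$\big\langle\gamma^{\otimes d},\,Q(\psi(y))\,\Theta(S(y))\big\rangle=0\qquad\text{for all }\Theta\in C_c^\infty(\mathbb R^5). \tag{7}$$

**Step 2: Isolating one tuple of teeth.** Let $\mathcal J_0\subseteq\mathcal J$ consist of $n$ integers from part 1 of Lemma A.1. By Lemma A.2, the points of $\psi(\mathcal J_0)$ are at least $\beta$ apart. Choose $k\in\mathcal J_0^d$ that maximizes $|Q(\psi(k))|$, and expand

$$Q(\psi(k)+\tau)=\sum_\kappa Q_\kappa\tau^\kappa.$$

Apply Lagrange interpolation on the grid $\psi(\mathcal J_0)^d$. Each one-variable Lagrange polynomial, expanded about a point of the unit circle, has coefficients of total modulus at most $(3/\beta)^{n-1}$. Therefore

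$$Q_0\ne0,\qquad\sum_\kappa|Q_\kappa|\le C_1|Q_0|. \tag{8}$$

Choose smooth cutoffs as follows:

- $\eta_1=1$ on $[0,4dJ^2]$, and $\eta_1=0$ on $[9dJ^2,\infty)$;
- $\eta_2=1$ on $[0,\rho^2]$, and $\eta_2=0$ on $[2\rho^2,\infty)$;
- $\eta_3(w)=1$ for $|w|\le\beta/3$, and $\eta_3(w)=0$ for $|w|\ge\beta/2$;
- $\chi\in C_c^\infty(-\rho,\rho)$ equals $1$ on $[-3\rho/4,3\rho/4]$.

For any smooth function $G$ on $\mathbb C^2=\mathbb R^4$, Eq. 7 applies with $\Theta(S(y))$ equal to

$$\eta_1\Big(\sum y_l^2\Big)\,\eta_2\Big(\sum\sin^2\pi y_l\Big)\,\eta_3\Big(\sum\psi(y_l)-\sum\psi(k_l)\Big)\,G\Big(\sum e^{2\pi iy_l},\sum\psi(y_l)\Big).$$

We have $\sin^2\pi t\ge4t^2$ for $|t|\le1/2$. So on the support of this function, each $y_l$ is within $\rho/\sqrt2<3\rho/4$ of an integer. Inserting the factors $\prod_l\chi(y_l-j_l)$ therefore splits the pairing into finitely many terms indexed by $j\in\mathbb Z^d$.

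If the term $j$ is nonzero, the support of its test function meets $E^d$. The cutoffs $\eta_1$ and $\chi$ then force $j\in\mathcal J^d$, and $\eta_3$ forces

$$\Big|\sum\psi(j_l)-\sum\psi(k_l)\Big|\le\beta/2+2\pi d\rho<\beta.$$

Thus $j$ is a permutation of $k$. For these $j$, the factors $\eta_1$ and $\eta_3$ equal $1$, and the terms are equal by symmetry. Each of them must therefore vanish. With $\gamma_l(t)=\chi(t)\gamma(k_l+t)$, we obtain

$$\Big\langle\bigotimes_l\gamma_l,\ Q(\psi(k+t))\,\eta_2\Big(\sum\sin^2\pi t_l\Big)\,G\Big(\sum e^{2\pi it_l},\sum\psi(k_l+t_l)\Big)\Big\rangle=0. \tag{9}$$

**Step 3: Removing the last cutoff.** Put $\tau_l(t)=\psi(k_l+t)-\psi(k_l)$. For $T>0$ and $z,\zeta\in\mathbb C$, define

$$e_l(t)=\exp\Big(T\big[-\sin^2\pi(t-\delta z)+\delta\zeta\,\tau_l(t)\big]\Big),\qquad F_l(z,\zeta)=\langle\gamma_l,e_l\rangle.$$

The function $\sin^2\pi(t-\delta z)$ is affine in $\cos2\pi t$ and $\sin2\pi t$. Hence $\prod_le_l(t_l)$ is an admissible choice for the factor $G$ in Eq. 9.

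Let $|z|,|\zeta|\le10$ and $|t|\le\rho$. The derivative of $\sin^2\pi w$ is $O(\rho)$ on $|w|\le2\rho$, and $|\tau_l(t)|\le2\pi\rho$. So there is an absolute constant $c$ with

$$|e_l(t)|\le\exp\big(-T\sin^2\pi t+cT\rho\delta\big). \tag{10}$$

Derivatives in $t$ of any fixed order obey the same bound up to a factor polynomial in $T$. Put $B=(c+1)T\rho\delta$. Each $\gamma_l$ has finite order, so $|F_l|\le e^B$ for all large $T$.

On the support of $1-\eta_2$ we have $\sum\sin^2\pi t_l\ge\rho^2$. Replacing $\eta_2$ by $1$ in Eq. 9 therefore gives, for large $T$ and uniformly in $|z|,|\zeta|\le10$,

$$\Big|\sum_\kappa Q_\kappa\prod_l\langle\gamma_l,\tau_l^{\kappa_l}e_l\rangle\Big|\le e^{dB-T\rho^2}. \tag{11}$$

**Step 4: The term $\kappa=0$ dominates.** Since $\operatorname{dist}(k_l,E)\le\delta$, there is a test function $\vartheta$ supported in $(-2\delta,2\delta)$ with $\langle\gamma_l,\vartheta\rangle\ne0$. Let $I_T=\int_{-1/2}^{1/2}e^{-T\sin^2\pi t}dt$, which has order $T^{-1/2}$. The kernels $e^{-T\sin^2\pi t}/I_T$ form an approximate identity on $[-1/2,1/2]$, so

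$$I_T^{-1}\int\vartheta(w)\,F_l(w/\delta,0)\,dw\longrightarrow\langle\gamma_l,\vartheta\rangle\qquad(T\to\infty).$$

Hence $\max_{|z|\le2}|F_l(z,0)|\ge e^{-B}$ for large $T$.

Apply Lemma A.3 to the functions $F_l(\cdot,0)$ to obtain $z_0$. Apply it again to the functions $F_l(z_0,\cdot)$, with $CB$ in place of $B$, to obtain $\zeta_0$. At the point $(z_0,\zeta_0)$ we have $|F_l|\ge e^{-C^2B}$. At the same point, Cauchy's estimate gives, for $1\le j<n$,

$$|\langle\gamma_l,\tau_l^je_l\rangle|=\frac{|\partial_\zeta^jF_l|}{(T\delta)^j}\le2\,j!\Big(\frac{C^2B}{T\delta}\Big)^j|F_l|\le(C_2\rho)^j|F_l|.$$

By Eq. 8, the terms with $\kappa\ne0$ in Eq. 11 have total modulus at most

$$C_1C_2\rho\,|Q_0|\prod_l|F_l|\le\tfrac12|Q_0|\prod_l|F_l|.$$

It follows that

$$\tfrac12|Q_0|\,e^{-dC^2B}\le e^{dB-T\rho^2}$$

for all large $T$. Since $B=(c+1)T\rho^2/\Lambda$ and $Q_0\ne0$, this contradicts Eq. 6. ∎

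## Appendix B: Proof of Theorem 2

For a unit vector $v$ and $\xi\perp v$, define the *slice* $\gamma_{v,\xi}$ of $g$ by

$$\langle\gamma_{v,\xi},\varphi\rangle=\big(g\star[\varphi(v\cdot x)e^{i\xi\cdot x}]\big)(0).$$

It is a tempered distribution on $\mathbb R$.

**Lemma B.1.** *Let $m\ge2$. If every slice of $g$ has finite support, then $g$ has finite support.*

*Proof.* We first show that $g$ has compact support. By hypothesis, for all $\omega,w\in\mathbb R^m$, the function $s\mapsto H(\omega+sw)$ is an exponential polynomial. For each integer $A\ge1$, consider the pairs $(\omega,w)$ for which it is bounded by $Ae^{A|s|}$ on $\mathbb C$. These sets cover $\mathbb R^{2m}$, and they are closed by Montel's theorem and the continuity of $H$. By Baire's theorem, one of them contains a product $U\times U'$ of open balls.

Cauchy's estimate gives a constant $A_1$ with $|(w\cdot\nabla)^kH|\le A_1^{k+1}$ on $U$, for all $w\in U'$ and all $k$. By Fubini's theorem, these derivatives along lines are also distributional derivatives. For $w_1,\dots,w_k\in U'$, use the polarization identity

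$$\prod_{i=1}^k(w_i\cdot\nabla)=\frac1{k!}\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}\Big(\sum_{i\in I}w_i\cdot\nabla\Big)^k.$$

Since $\sum_{i\in I}w_i\in|I|\,U'$, this mixed derivative of $H$ is bounded by $(2e)^kA_1^{k+1}$ on $U$. The ball $U'$ contains a basis, so $|\partial^\alpha H|\le A_2^{|\alpha|+1}$ on $U$ for some $A_2$ and all $\alpha$.

Thus $H$ is smooth on $U$ and equals its Taylor series there, and that series defines an entire function of exponential type. The two functions are analytic on every line through $U$, so they agree on $\mathbb R^m$. The Paley–Wiener–Schwartz theorem [18] states that a tempered distribution whose Fourier transform extends to an entire function of exponential type has compact support. So $g$ has compact support.

Suppose that $\operatorname{supp}g$ is infinite. Then one of its coordinate projections, say the first, is infinite. Choose disjoint open intervals $I_1,I_2,\dots$ such that each slab $\{-x_1\in I_j\}$ meets $\operatorname{supp}g$. By uniqueness of the Fourier transform in the other variables, there is $\varphi_j\in C_c^\infty(I_j)$ such that $\xi\mapsto\langle\gamma_{e_1,\xi},\varphi_j\rangle$ is not identically zero. These functions are real-analytic, so some $\xi$ avoids all their zero sets. The slice $\gamma_{e_1,\xi}$ then has infinite support, a contradiction. ∎

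Fix $K$, and let

$$\mathcal C=\{f\in C_b^\infty:\nabla^{\le K}(g\star f)(0)\in V_K(g)\}.$$

Say that $f_j\to f$ *boundedly* if the derivatives of each order, including zero, are uniformly bounded and converge locally uniformly. By dominated convergence, $\mathcal C$ is closed under such limits.

**Lemma B.2.** *For all $\lambda_j\in\mathbb R^m$ and $c,p_j,q_j\in\mathbb C$, the class $\mathcal C$ contains*

$$c\prod_{j=1}^6\exp\big(p_je^{i\lambda_j\cdot x}+q_je^{-i\lambda_j\cdot x}\big).$$

*This remains true if two of the six factors are replaced by $e^{i\xi\cdot x}$ and $e^{-a(x_1-b)^2}$, where $\xi,b$ are real and $\operatorname{Re}a>0$.*

*Proof.* For fixed real $W_1$, the vector $\nabla^{\le K}(g\star\Phi_\theta)(0)$ is entire in the remaining parameters. By the identity theorem, $\mathcal C$ contains the SIRENs in which those parameters are complex.

Let $Z(x)=\sum_{j=1}^6a_j\sin(\lambda_j\cdot x+b_j)$ with complex $a_j,b_j$. Use one neuron in each later layer. Layers after the second can be passed through using $\varepsilon^{-1}\sin(\cdots\sin(\varepsilon u))\to u$. Hence $\mathcal C$ contains $c\sin(Z+b')$ for all complex $c,b'$. It therefore contains

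$$\lim_{t\to+\infty}2ic\,e^{-t}\sin(Z-it)=c\,e^{iZ}.$$

This is the required product with $p_j=a_je^{ib_j}/2$ and $q_j=-a_je^{-ib_j}/2$. These values cover all nonzero $p_j,q_j$, and limits give the rest.

For the last claim, use the bounded limits as $\varepsilon\to0$

$$e^{i\sin(\varepsilon\xi\cdot x)/\varepsilon}\to e^{i\xi\cdot x},\qquad e^{-a(2-2\cos\varepsilon(x_1-b))/\varepsilon^2}\to e^{-a(x_1-b)^2}.$$

The second limit is bounded because its exponent is $-au_\varepsilon^2$, where $u_\varepsilon=2\sin(\varepsilon(x_1-b)/2)/\varepsilon$ is real and has uniformly bounded derivatives of positive order. ∎

**Proof of Theorem 2, part 1.** Put $n=k^r$, $K=r(k-1)$ and $V=V_K(g)$. Suppose that $\dim V<n$.

The polynomials of degree at most $d$, restricted to $V$, form a space of dimension $O(d^{n-1})$. Fix $d\ge1$ for which this dimension is less than $\binom{n+d}{n}$. Then, for every linear map $\mathcal L:\mathbb C^M\to\mathbb C^n$, some nonzero polynomial of degree at most $d$ vanishes on $\mathcal LV$. The set $V$ is a cone, because we can scale the output layer. Taking a homogeneous component and multiplying by a monomial, we may assume that this polynomial is homogeneous of degree exactly $d$.

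By Lemma B.1, some slice $\gamma=\gamma_{v,\xi}$ has infinite support $E$. Choose orthonormal coordinates with $v=e_1$. Take $b,\lambda,\mu$ from Proposition A.4 for $E,n,d$. For $\varepsilon>0$ and $\varphi$ as in Eq. 4, define

$$Y_j(x)=e^{i(k^{j-1}\mu x_1+\varepsilon x_{j+1})}\quad(1\le j\le r),\qquad f_\varepsilon(x)=e^{i\xi\cdot x}\varphi(x_1)\prod_{j=1}^re^{Y_j(x)}.$$

This uses $4+r\le6$ factors, so $f_\varepsilon\in\mathcal C$ by Lemma B.2.

The constant-coefficient operators $D_j=(\partial_{j+1}-i\xi_{j+1})/(i\varepsilon)$ satisfy

$$(D_j-\kappa_j)(Y^\kappa f_\varepsilon)=Y_j\,Y^\kappa f_\varepsilon,\qquad\text{where }Y^\kappa=\prod_jY_j^{\kappa_j}.$$

By induction,

$$Y^\kappa f_\varepsilon=\prod_{j=1}^rD_j(D_j-1)\cdots(D_j-\kappa_j+1)\,f_\varepsilon.$$

These operators commute with convolution. Hence there is a linear map $\mathcal L_\varepsilon$, independent of $\varphi$, with

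$$\mathcal L_\varepsilon\nabla^{\le K}(g\star f_\varepsilon)(0)=\big((g\star(Y^\kappa f_\varepsilon))(0)\big)_{\kappa\in\{0,\dots,k-1\}^r}.$$

Index these coordinates by $\ell=\sum_j\kappa_jk^{j-1}$, which runs once through $0,\dots,n-1$. As $\varepsilon\to0$, the right side converges to

$$\big(\langle\gamma',e^{i\ell\mu x}\varphi\rangle\big)_{0\le\ell<n},\qquad\gamma'=\gamma\cdot\prod_{j=1}^r\exp\big(e^{ik^{j-1}\mu x}\big).$$

The distribution $\gamma'$ is tempered and has support $E$.

Choose homogeneous polynomials $P_\varepsilon$ of degree $d$ and unit coefficient norm that vanish on $\mathcal L_\varepsilon V$. Along a sequence $\varepsilon\to0$, they converge to a nonzero $P$. This $P$ vanishes on the moment vector of $\gamma'$ for every $\varphi$, contradicting Proposition A.4. ∎

**Proof of Theorem 2, part 2.** A nonzero integrable function satisfies no nontrivial equation $p(\nabla)g=0$, as one sees by taking Fourier transforms. So the vectors $\nabla^{\le K}g(x)$ with $x\in\mathbb Q^m$ span $\mathbb C^M$. Choose $h>0$ such that the vectors $w_j=(\nabla^{\le K}g)(-hj)$, $j\in\mathbb Z^m$, already span.

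By Lemma B.2, $\mathcal C$ contains

$$c_T\exp\Big(T\sum_{l=1}^m\cos\frac{2\pi x_l}{h}\Big)\exp\big(iA\cos(\lambda\cdot x+b)\big)$$

for real $T,A,b,\lambda$. Choose $c_T$ so that the periodic factor has integral $1$ over each lattice cell. By the Sobolev inequality on each cell, the suprema of $|\partial^\alpha g|$ over the cells are summable. Letting $T\to\infty$ therefore gives

$$\sum_{j\in\mathbb Z^m}e^{iA\cos(h\lambda\cdot j+b)}\,w_j\in V_K(g),$$

with an absolutely convergent series.

Choose $b,\lambda$ so that $e^{ib},e^{ih\lambda_1},\dots,e^{ih\lambda_m}$ are algebraically independent over $\mathbb Q$. Then the numbers $\cos(h\lambda\cdot j+b)$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, varying $A$ approximates any prescribed phases on any finite set of indices. Hence $V_K(g)$ contains $\sum_jc_jw_j$ whenever all $|c_j|=1$.

Vary only $M$ coefficients whose vectors form a basis. The torus is Zariski dense in $\mathbb C^M$, so $V_K(g)=\mathbb C^M$. ∎

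## Appendix C: Proof of Theorem 1

**Lemma C.1.** *Fix $m$. For all $s,K$ there is an algebraic set $\mathcal W_{s,K}\subseteq\mathbb C^M$ of dimension at most $s(K+1)$ with the following property. If a smooth function $u$ agrees on an open set $U$ with a network of size $s$, then $\nabla^{\le K}u(x)\in\mathcal W_{s,K}$ for all $x\in U$. For standard networks, there is such a set whose dimension is at most a constant $c(s)$ independent of $K$.*

*Proof.* Start with any ball in $U$ and process the nodes in order. Consider a node $\sigma\circ v_j$, where $v_j$ is already smooth on the ball. If $v_j$ is constant there, treat the node as a constant. Otherwise the range of $v_j$ contains an interval. We can then shrink the ball so that $\sigma$ is smooth near this range and, in the standard case, satisfies one equation of the form of Eq. 1.

On the final ball, the chain rule expresses $\nabla^{\le K}u(x)$ as a polynomial that depends only on the wiring. Its arguments are the values of the coordinate and constant nodes and the numbers $\sigma^{(i)}(v_j(x))$, $0\le i\le K$. There are at most $s(K+1)$ of them.

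In the standard case, differentiate Eq. 1. Every $\sigma^{(i)}(t)$ becomes a universal rational function of $t,\sigma(t),\dots,\sigma^{(p-1)}(t)$ and the coefficients of $A$ and $B$, with a power of $B$ as denominator. So a number $c(s)$ of arguments suffices for every $K$.

There are finitely many wirings and choices of the orders $p$. The Zariski closure of the union of the images of these maps has the stated dimension. It contains $\nabla^{\le K}u(x)$ for a dense set of $x\in U$, and hence for all $x\in U$. ∎

**Proof of Theorem 1.** Statement 1 implies statement 2 by Section 3.1, and statement 2 implies statement 3.

Suppose that statement 1 fails, so that $g$ has infinite support. Fix $s$, and let $\mathcal W$ be the set from Lemma C.1 for the relevant class of networks. Theorem 2 gives the following bounds.

| Case | Lower bound on $\dim V_K(g)$ | Upper bound on $\dim\mathcal W$ |
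|---|---|---|
| $m\ge2$, standard networks | $K+1$ | $c(s)$ |
| $m\ge3$, all networks, $K$ even | $(K/2+1)^2$ | $s(K+1)$ |
| $m=2$, smooth $g$, all networks | $\binom{K+2}{2}$ | $s(K+1)$ |
| $m=1$, smooth $g$, standard networks | $K+1$ | $c(s)$ |

In each case we can choose $K$ with $V_K(g)\not\subseteq\mathcal W$. So there is a polynomial $R$ that vanishes on $\mathcal W$ and for which

$$R_s(\theta)=R\big(\nabla^{\le K}(g\star\Phi_\theta)(0)\big)$$

is not identically zero.

For real $\theta$, the function $\Phi_\theta$ is entire, and it is bounded with its derivatives on every tube $|\operatorname{Im}x|\le a$. Hence $g\star\Phi_\theta$ is real-analytic on $\mathbb R^m$. If it agrees on an open set with a network of size $s$ in the relevant class, then $R(\nabla^{\le K}(g\star\Phi_\theta)(x))$ vanishes on that set, and therefore at $x=0$. Thus $R_s(\theta)=0$. Since $\mathcal W$ is closed, the same conclusion holds if $g\star\Phi_\theta$ is a limit of such networks with all derivatives. As $s$ was arbitrary, statement 2 fails.

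Now let $H$ be real-analytic. It remains to show that the zero set of each $R_s$ is null. Write $\theta=(W_1,\theta')$. For fixed $W_1$, the function $R_s$ is entire in $\theta'$. Each Taylor coefficient of $\Phi_\theta(x)$ at $\theta'=0$ is a fixed trigonometric polynomial in $W_1x$. So each Taylor coefficient of $R_s$ is a polynomial in the entries of $W_1$ and finitely many values $H(W_1^\top\nu)$, with $\nu$ an integer vector.

These coefficients are real-analytic in $W_1$, and at least one is not identically zero. For almost every $W_1$, the function $R_s(W_1,\cdot)$ is therefore a nonzero entire function, and its real zero set is null. Since $R_s$ is continuous, Fubini's theorem shows that $\{R_s=0\}$ is null. The union over $s$ is also null, so statement 3 fails. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** We add two auxiliary coordinates so that Theorem 2 applies with $r=2$.

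Fix $\Phi\in\mathcal S_L$. Let $f$ be any SIREN on $\mathbb R^m\times\mathbb R^2$ with $L$ hidden layers of widths $6,1,\dots,1$. For $(x,y)\in\mathbb R^{m+2}$, put $f_{x,y}(t)=f(x+t,y)$. This is a SIREN on $\mathbb R^m$ in which only the first-layer biases depend on $(x,y)$, and they do so affinely.

Place $\Phi$ and $\varepsilon f_{x,y}$ side by side. Their sum is a SIREN of one fixed architecture, with weights $\theta_\varepsilon+A(x,y)$ for a linear map $A$. Let $G(\theta)$ be the value of $F$ on this architecture. For $\varepsilon\ne0$, consider

$$u_{\theta,\varepsilon}(x,y)=\frac{G(\theta+A(x,y))-F(\Phi)}{\varepsilon}.$$

If $\theta$ lies in the open set on which $G$ is given by its network, then $u_{\theta,\varepsilon}$ agrees near the origin with a network. Its size $s$ does not depend on $\theta$, $\varepsilon$ or $f$. Lemma C.1 gives

$$\nabla^{\le K}u_{\theta,\varepsilon}(0)\in\mathcal W_{s,K}.$$

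This holds for every $\theta$: either that open set is the whole space, or $G$ is real-analytic and the identity theorem applies. In particular, it holds for $\theta=\theta_\varepsilon$.

Since $G$ is smooth, as $\varepsilon\to0$ the functions $u_{\theta_\varepsilon,\varepsilon}$ converge locally, with all derivatives, to

$$\langle F'(\Phi),f_{x,y}\rangle=(\tilde g\star f)(x,y).$$

Here $\tilde g$ is the tensor product of the reflection of $F'(\Phi)$ with the Dirac mass at the origin of $\mathbb R^2$. It is a filter on $\mathbb R^{m+2}$.

Thus $V_K(\tilde g)\subseteq\mathcal W_{s,K}$, and $\dim V_K(\tilde g)\le s(K+1)$ for every $K$. Since $m+2\ge3$, Theorem 2 with $r=2$ shows that $\tilde g$ has finite support. So does $F'(\Phi)$. ∎

**Proof of Corollary 4.** We use the fact that every sinusoid is a bounded limit of SIRENs of width one. In particular, $\mathcal S_L$ is dense in the real space $C^\infty(\mathbb R^m)$.

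*Part 1.* A polynomial in finitely many derivatives at fixed points is a network in $\theta$, by the chain rule.

Conversely, let $F$ be computable from the weights. We may take each $g_q$ symmetric in its $q$ arguments. Then $F$ is smooth, with

$$F'(\Phi)=\sum_qq\,\langle g_q,\ \cdot\otimes\Phi^{\otimes(q-1)}\rangle.$$

By Theorem 3, this distribution has finite support for every $\Phi\in\mathcal S_L$. Separating homogeneous parts and polarizing are finite linear operations. Hence $\langle g_q,\ \cdot\otimes\Phi_2\otimes\cdots\otimes\Phi_q\rangle$ has finite support for all $\Phi_2,\dots,\Phi_q\in\mathcal S_L$. This settles $q=1$.

Let $q\ge2$, and suppose that $g_q$ has infinite support. By symmetry, the projection of the support to the first factor is infinite. So there are test functions $\varphi_1,\varphi_2,\dots$ with disjoint supports such that $\langle g_q,\varphi_j\otimes\cdot\,\rangle\ne0$ for every $j$.

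Take $\Phi_2,\dots,\Phi_q$ of width one. Each number $\langle g_q,\varphi_j\otimes\Phi_2\otimes\cdots\otimes\Phi_q\rangle$ is real-analytic in their weights. It is not identically zero, by uniqueness of the Fourier transform. Some choice of weights therefore makes all these numbers nonzero, which contradicts finite support. So every $g_q$ has finite support, and $F$ has the stated form.

*Part 2.* The Lipschitz condition gives a constant $C$ with $|\langle F'(\Phi),f\rangle|\le C\|f\|_{L^2(\Omega)}$ for all $f\in\mathcal S_L$. By Theorem 3, $F'(\Phi)$ has finite support, so the inequality extends by density to all smooth $f$. Thus $F'(\Phi)$ is an $L^2$ function supported on a finite set, and it must vanish. Then $t\mapsto F(t\Phi)$ has zero derivative, so $F(\Phi)=F(0)$ for every $\Phi\in\mathcal S_L$. ∎
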